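# Dual Ascent with Logarithmic-Quadratic Proximal Regularization Solves Linear Programs over Polytopes with Small Constant Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ascent method with logarithmic-quadratic proximal (LQP) regularization was designed for strongly convex quadratic programs. With a Euclidean proximal term, the same iteration can fail on linear programs however small the constant step size is. We show that the logarithmic term acts as a nonlinear friction which removes this failure. For every standard-form linear program with a nonempty bounded feasible set, degenerate or not, and every constant step size below a problem-dependent threshold, the distance from the last iterate to the solution set is $O(k^{-1/2})$. This holds for every positive primal starting point and every initial multiplier. When the primal and dual solutions are unique, this order is exact for almost every starting point. We also construct periodic trajectories showing that no step-size bound depending only on the norm of the constraint matrix and the LQP parameters is sufficient.

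**Keywords.** Linear programming, Logarithmic-quadratic proximal regularization, Dual ascent method, Arrow–Hurwicz method, Last-iterate convergence.

## 1. Introduction

We consider the linear program

$$\min\{q^Tw \mid Aw=b,\ w\ge 0\}, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ and the feasible set is nonempty and bounded. Its Lagrange function is $L(w,z)=q^Tw-z^T(Aw-b)$, and its dual is $\max\{b^Tz\mid A^Tz\le q\}$. The solution set of (1.1) is denoted by $W^*$.

Dual ascent alternates a multiplier step with a minimization of $L(\cdot,z)$. For a linear objective this minimization needs regularization. A Euclidean proximal term gives the Arrow–Hurwicz method [1]:

$$\begin{cases} z^{k+1}=z^k-\beta(Aw^k-b),\\ w^{k+1}=\arg\min_{w\ge0}\{L(w,z^{k+1})+\frac r2\|w-w^k\|^2\}.\end{cases} \tag{1.2}$$

He, You and Yuan [8] proved convergence of this scheme under strong convexity. Without it, the scheme can fail for arbitrarily small constant steps [7, 8]. Alternating steps also cycle in unconstrained bilinear games [3], and their Bregman versions are symplectic integrators, for which [10, 15] bound the error of the averaged iterates. Recently, Nan, Iyengar, Kroer and Das Gupta [12] obtained an $O(1/k)$ ergodic rate in every matrix game under a problem-dependent step-size bound. They also showed that the last iterate need not converge. The usual remedy is extrapolation [4], which gives linear convergence on linear programs [11].

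Shen, Xu, Liu and Peng [14] regularized dual ascent with the LQP distance of Auslender, Teboulle and Ben-Tiba [2],

$$d(w,\tilde w)=\sum_{i=1}^n\Big[\tfrac12(w_i-\tilde w_i)^2+\mu\Big(\tilde w_i^2\log\frac{\tilde w_i}{w_i}+w_i\tilde w_i-\tilde w_i^2\Big)\Big].$$

They assume a strongly convex quadratic objective, and the purpose of the LQP term is to remove the sign constraints from the subproblems. We ask whether their iteration, with a constant step size, still converges when the objective is linear.

Linearization suggests that it does not. At a nondegenerate solution, the derivative of the iteration is that of (1.2) with $r(1+\mu)$ in place of $r$, so it has undamped oscillatory modes. Nevertheless, we prove the following for all $r,\mu>0$.

1. Below a problem-dependent step size, the last iterate approaches the primal-dual solution set of (1.1) at rate $O(k^{-1/2})$, and the multipliers converge. No rank, uniqueness or nondegeneracy assumption is needed (Theorem 3.1).
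2. If the primal and dual solutions are unique, this order is exact for almost every starting point (Theorem 4.1).
3. No condition of the form $\beta\|A\|^2\le\vartheta r$ guarantees convergence for all problems (Theorem 4.2).

Our energy function is built from the quadratic invariant of alternating steps [3] and the idea of a modified Hamiltonian [6, 10]. Like [12], we separate the coordinates by a strictly complementary solution. The new point is that the LQP term dissipates energy at fourth order in the oscillation amplitude. This dissipation must be isolated from third-order terms of either sign and from the effects of the boundary.

Section 2 collects preliminaries. Section 3 states the algorithm and proves convergence. Section 4 treats sharpness, and Section 5 concludes.

## 2. Preliminaries

Dividing $q$, $z$ and $\beta$ by $r$, we may assume $r=1$. Put

$$h=\sqrt\beta,\qquad \rho=1+\mu.$$

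We write $|\cdot|$ for the Euclidean norm and $x\lesssim y$ for $x\le Cy$. The notation $x\asymp y$ means $x\lesssim y\lesssim x$. Unless stated otherwise, constants depend only on $A,b,q,\mu$, and $h$ is sufficiently small.

### 2.1. The logarithmic-quadratic proximal step

For scalars $w>0$ and $p$, the minimizer of $x\mapsto d(x,w)-px$ is

$$w^+=w+\psi(w,p)=\tfrac12\big(t+\sqrt{t^2+4\mu w^2}\big),\qquad t=p+(1-\mu)w. \tag{2.1}$$

With $v=\psi(w,p)$, the optimality condition reads

$$p=v(1+\mu w/w^+)=\rho v-g,\qquad g=\mu v^2/w^+\ge0. \tag{2.2}$$

Hence $p$ and $v$ have the same sign, $|v|\le|p|$, and $p\le\rho v$. In particular $v\asymp p$ for $p\ge0$. For $p<0$, distinguishing $w^+\ge w/2$ from $w^+<w/2$ gives $|v|\asymp\min\{|p|,w\}$. Differentiation now yields

$$-\psi_w=\frac{\mu v^2}{(w^+)^2+\mu w^2}\asymp\frac{p^2}{p^2+w^2},\qquad \psi_{pp}=\frac{2\mu w^2}{(t^2+4\mu w^2)^{3/2}}\lesssim\frac1{|p|+w}. \tag{2.3}$$

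For $|p|\le w$, homogeneity and Taylor's formula give

$$v=\frac p\rho+O\Big(\frac{p^2}w\Big),\qquad \psi_{pp}=\frac{2\mu}{\rho^3w}+O\Big(\frac{|p|}{w^2}\Big). \tag{2.4}$$

Define $K(w,p)=\int_0^p\psi(w,s)\,ds$. The estimates for $v$ show that $K\asymp pv$.

Now let $w_k=w_{k-1}+\psi(w_{k-1},p_k)$ be any scalar trajectory, and put

$$v_k=w_k-w_{k-1},\quad f_k=p_{k+1}-p_k,\quad \bar w_k=\max\{w_{k-1},w_k\},\quad K_k=K(w_{k-1},p_k),$$

$$D_k=p_kv_k\,\frac{p_k^2}{p_k^2+\bar w_k^2},\qquad J_k=\tfrac12f_k(v_k+v_{k+1})+K_k-K_{k+1}.$$

Here $J_k$ will be the energy lost in one step, and $D_k$ measures the friction. From $|v_k|\le\min\{|p_k|,\bar w_k\}$ we get

$$v_k^4\le2\bar w_k^2D_k,\qquad D_k\le p_kv_k\lesssim D_k+\bar w_k\sqrt{D_k}. \tag{2.5}$$

We have $J_k=J_k'+J_k''+J_k'''$, where

$$\begin{aligned}
J_k'&=K(w_{k-1},p_k)-K(w_k,p_k),\\
J_k''&=\tfrac12f_k\big[\psi(w_k,p_k)+\psi(w_k,p_{k+1})\big]-\int_{p_k}^{p_{k+1}}\psi(w_k,s)\,ds,\\
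J_k'''&=\tfrac12f_k\big[\psi(w_{k-1},p_k)-\psi(w_k,p_k)\big].
\end{aligned}$$

Let $\omega_k=\big|\int_{w_{k-1}}^{w_k}p_k^2/(p_k^2+x^2)\,dx\big|$. By (2.3), $-K_w(x,p)$ has the sign of $p$ and is of size $|p|^3/(p^2+x^2)$. Together with the error formula of the trapezoidal rule, this gives

$$J_k'\asymp|p_k|\omega_k\ge D_k,\qquad J_k''=\tfrac1{12}f_k^3\,\psi_{pp}(w_k,\tilde p),\qquad |J_k'''|\lesssim|f_k|\omega_k, \tag{2.6}$$

for some $\tilde p$ between $p_k$ and $p_{k+1}$.

**Lemma 1.** There is $c>0$ with the following property. For every $\gamma>0$ there are a constant $C_\gamma$ and a function $G$ with $|G(p,f)|\le C_\gamma f^2$ such that, along every scalar trajectory, $G_k=G(p_k,f_{k-1})$ satisfies

$$cD_k\le J_k+G_k-G_{k+1}+\gamma f_k^2+C_\gamma(f_k-f_{k-1})^2. \tag{2.7}$$

*Proof.* Let $\ell$ be large. If $|p_k|>\ell|f_k|$, then (2.3) and (2.6) give $|J_k'''|\le J_k'/2$ and $|J_k''|\lesssim f_k^2/\ell$. For a suitable $\ell=\ell(\gamma)$ we therefore have $cD_k\le J_k+\gamma f_k^2/4$.

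If $|p_k|\le\ell|f_k|$, then $|v|\le|p|$ and $K\lesssim p^2$ give $cD_k\le J_k+C_\ell f_k^2$.

Choose a compactly supported Lipschitz function $\varphi$ whose slope is at most $\gamma/2$ everywhere and equals $-C_\ell$ on $[-\ell,\ell+1]$. Put $G(p,f)=f^2\varphi(p/f)$ and $G(p,0)=0$. Then $G(p+f,f)-G(p,f)$ is always at most $\gamma f^2/2$, and it equals $-C_\ell f^2$ when $|p|\le\ell|f|$. Moreover $|\partial_fG|\le C_\gamma|f|$, so after enlarging $C_\gamma$,

$$|G(p_k,f_k)-G(p_k,f_{k-1})|\le\gamma f_k^2/4+C_\gamma(f_k-f_{k-1})^2.$$

Combining these estimates proves (2.7). □

### 2.2. Slow oscillations

Let $\lambda$ range over a fixed finite set of positive numbers. Define $\theta_\lambda\in(0,\pi)$ by

$$2-2\cos\theta_\lambda=h^2\lambda/\rho,$$

so that $\theta_\lambda/h\to\sqrt{\lambda/\rho}$. We consider scalar functions $P(t)=\operatorname{Re}\sum_\lambda\zeta_\lambda e^{\mathrm i\theta_\lambda t}$.

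**Lemma 2.** If $T_0$ is a sufficiently large constant, then for every set $\mathcal I$ of $T=\lceil T_0/h\rceil$ consecutive integers,

$$\sum_\lambda|\zeta_\lambda|\lesssim\frac1T\sum_{k\in\mathcal I}\max\{P(k),0\}.$$

*Proof.* For each nonzero $\theta$ of the form $\theta_\lambda$ or $\theta_\lambda\pm\theta_{\lambda'}$, the mean of $e^{\mathrm ik\theta}$ over $\mathcal I$ is $O(1/T_0)$. Put $Z=\sum|\zeta_\lambda|$. Then the mean of $P$ is $O(Z/T_0)$ and the mean of $P^2$ is at least $cZ^2$. Since $|P|\le Z$, the mean of $|P|$ is at least $cZ$. Now use $\max\{P,0\}=(|P|+P)/2$. □

**Lemma 3.** Let

$$\Xi(P)=P(0)^2\Big(P'(0)-\frac{P(1)-P(-1)}2\Big)+\frac{(P(1)-P(0))^3}6 .$$

There is a real-valued cubic form $U$ in the $\zeta_\lambda,\bar\zeta_\lambda$, with coefficients $O(h^2)$, such that $\Xi(P)=U(P(\cdot+1))-U(P)$.

*Proof.* Expand $P$ in exponentials with frequencies $\pm\theta_\lambda$. In $\Xi$, the symmetrized coefficient of a triple of frequencies is

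$$\chi(\theta_1,\theta_2,\theta_3)=\frac{\mathrm i}3\sum_j(\theta_j-\sin\theta_j)+\frac16\prod_j(e^{\mathrm i\theta_j}-1).$$

This entire function vanishes to third order at the origin. It also vanishes on the plane $\sum\theta_j=0$, where the product equals $2\mathrm i\sum\sin\theta_j$. Hence $\chi/(e^{\mathrm i(\theta_1+\theta_2+\theta_3)}-1)$ extends analytically near the origin and vanishes there to second order. Take its values as the coefficients of $U$. □

### 2.3. Facts from linear programming

By the Goldman–Tucker theorem [5], there is an optimal pair $(w^\circ,z^\circ)$ with $w^\circ+s^\circ>0$, where $s^\circ=q-A^Tz^\circ$. Let $\mathcal B$ be the support of $w^\circ$ and $\mathcal N$ its complement. Let $B$ and $N$ be the corresponding column submatrices of $A$. Quantities indexed by an empty set are zero. Then

$$W^*=\{w\ge0\mid Aw=b,\ w_{\mathcal N}=0\},$$

and every dual solution satisfies $B^Tz=q_{\mathcal B}$.

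Hoffman's bound [9] and the boundedness of the feasible set give, for $w\ge0$,

$$|w|\lesssim1+|Aw-b|,\qquad \operatorname{dist}(w,W^*)\lesssim|Aw-b|+|w_{\mathcal N}|. \tag{2.8}$$

Let $\Omega^*$ be the set of optimal pairs. By Robinson's theorem on polyhedral multifunctions [13],

$$\operatorname{dist}((w,z),\Omega^*)\lesssim|Aw-b|+|\min\{w,\,q-A^Tz\}| \tag{2.9}$$

whenever the right-hand side is below a fixed positive constant.

## 3. The Dual Ascent Method with LQP Regularization for Linear Programs

**Algorithm 1: Constant-step dual ascent with LQP regularization for (1.1).**

Step 0. Choose $r,\mu,\beta>0$, $w^0>0$ and $z^0\in\mathbb R^m$.

Step 1. For $k=0,1,\dots$, compute

$$\begin{cases} z^{k+1}=z^k-\beta(Aw^k-b),\\ w^{k+1}=\arg\min_{w>0}\{L(w,z^{k+1})+r\,d(w,w^k)\}.\end{cases}$$

This is the iteration of [14] with a constant step in place of the self-adaptive rule. With $r=1$, put

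$$p^k=A^Tz^k-q,\qquad F^k=Aw^k-b.$$

Each coordinate of $(w^k,p^k)$ is a scalar trajectory as in Section 2.1. We write $v^k,f^k,g^k$ for the resulting vectors. We write $K_i^k,D_i^k,J_i^k,G_i^k$ for the quantities of coordinate $i$, and omit $i$ for their sums over the coordinates. Note that

$$f^k=-h^2A^TF^k,\qquad f^k-f^{k-1}=-h^2A^TAv^k. \tag{3.1}$$

**Remark 3.1.** One iteration has Jacobian determinant $\prod_i(1+\psi_w(w_i^k,p_i^{k+1}))$. By (2.3), each factor is less than one unless its coordinate is at rest. For (1.2), the determinant equals one away from the boundary. This difference is the source of the friction.

### 3.1. Entering a neighborhood of the solution set

**Lemma 4.** For every $\delta>0$ there is $h_0>0$ such that, if $h\le h_0$, every trajectory satisfies

$$|F^k|\le\delta,\qquad |v^k|^2\le p^k\cdot v^k\le\delta^2h^2$$

for all large $k$.

*Proof.* Put $\pi_k=p^k\cdot v^k\ge|v^k|^2$ and

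$$E_k=\tfrac12h^2F^{k-1}\cdot F^k+K^k,\qquad V_k=p^k\cdot(w^{k-1}-w^\circ).$$

By (3.1),

$$E_{k+1}-E_k=-J^k,\qquad V_{k+1}-V_k=\pi_k-h^2|F^k|^2.$$

Fix a small $\gamma>0$, and take $h$ small in terms of $\gamma$. Define

$$\mathcal L_k=E_k+G^k+(\|A\|^2+1)\gamma h^2V_k.$$

Lemma 1 and (3.1) give

$$\mathcal L_{k+1}-\mathcal L_k\le-cD^k-\gamma h^4|F^k|^2+C\gamma h^2\pi_k,$$

where $c$ and $C$ do not depend on $\gamma$. By (2.5), (2.8) and $|\bar w^k|\le|w^k|+\sqrt{\pi_k}$,

$$\pi_k\lesssim D^k+(1+|F^k|)\sqrt{D^k}. \tag{3.2}$$

Young's inequality therefore yields

$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac c2D^k-\tfrac\gamma2h^4|F^k|^2+C_1\gamma^2h^4. \tag{3.3}$$

Next let $\Lambda_k=h^2|F^k|^2+\pi_k$. Since $K^k\asymp\pi_k$ and $F^{k-1}=F^k-Av^k$, we have $E_k\asymp\Lambda_k$ and $|G^k|\lesssim C_\gamma h^2\Lambda_k$. By (2.2),

$$p^k\cdot w^{k-1}=\rho v^k\cdot w^k-\mu|v^k|^2-\pi_k,\qquad p^k\cdot w^\circ\le\rho v^k\cdot w^\circ. \tag{3.4}$$

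Thus $V_k\ge-C(1+|F^k|)\sqrt{\pi_k}-\rho\pi_k$, and consequently

$$\mathcal L_k\ge c'\Lambda_k-C\gamma^2h^4. \tag{3.5}$$

Call an index $k$ *quiet* if the right-hand side of (3.3) exceeds $-C_1\gamma^2h^4$. At a quiet index, $|F^k|^2\lesssim\gamma$ and $D^k\lesssim\gamma^2h^4$. Hence $\Lambda_k\lesssim\gamma h^2$ by (3.2).

The estimates following (2.2) show that $|\min\{w^k,-p^k\}|\lesssim|v^k|$. So at a quiet index, (2.9) provides a dual solution $\hat z$ with $|z^k-\hat z|\lesssim\sqrt\gamma$. Since $p^k\cdot w^\circ=b\cdot(z^k-\hat z)$, (3.4) gives $|V_k|\lesssim1$. It follows that $\mathcal L_k\lesssim\gamma h^2$ at every quiet index.

At all other indices, $\mathcal L_k$ decreases by at least $C_1\gamma^2h^4$. It is bounded below, so a quiet index exists. No step increases $\mathcal L_k$ by more than $C_1\gamma^2h^4$. Therefore $\mathcal L_k\lesssim\gamma h^2$ from the first quiet index onward, and (3.5) gives $\Lambda_k\lesssim\gamma h^2$. Choosing $\gamma$ small in terms of $\delta$ finishes the proof. □

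From now on, $\delta$ is small and $k$ is large enough for Lemma 4 to apply. Let $\Pi$ be the orthogonal projection onto $\ker B^T$, and write

$$z^k-z^\circ=y^k+u^k,\qquad u^k=\Pi(z^k-z^\circ).$$

Then $y^k\in\operatorname{range}B$ and $p^k_{\mathcal B}=B^Ty^k$. By (2.9),

$$|y^k|+\operatorname{dist}(w^k,W^*)\lesssim\delta. \tag{3.6}$$

**Lemma 5.** If $\delta$ is small enough, then $\sum_k|w^k_{\mathcal N}|<\infty$ and $u^k$ converges.

*Proof.* Since $b\in\operatorname{range}B$, we have

$$u^{k+1}-u^k=-h^2\Pi Nw^k_{\mathcal N}. \tag{3.7}$$

Also $N^Tu^k=s^\circ_{\mathcal N}+p^k_{\mathcal N}-N^Ty^k$. Hence

$$|u^{k+1}|^2-|u^k|^2=-h^2w^k_{\mathcal N}\cdot\big(2s^\circ_{\mathcal N}+2p^k_{\mathcal N}+f^k_{\mathcal N}-N^T(y^k+y^{k+1})\big).$$

By (2.2), $|p_i^kw_i^k|=|v_i^k|(w_i^k+\mu w_i^{k-1})$. As $s^\circ_{\mathcal N}>0$, the right-hand side above is at most

$$-h^2\big[c|w^k_{\mathcal N}|-C\delta(|w^k_{\mathcal N}|+|w^{k-1}_{\mathcal N}|)\big].$$

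Summation proves the first assertion, and (3.7) proves the second. □

### 3.2. Dissipation near the solution set

From here to the end of Section 4.1, the vectors $p,v,f,g$ without a subscript, and the sums $K,D,J$, refer to the coordinates in $\mathcal B$ only. If $W^*$ is not a single point, these coordinates of $w^k$ may still come arbitrarily close to zero.

Put $H=h^2B^TB/\rho$. By (3.1) and (2.2),

$$p^{k+1}-2p^k+p^{k-1}+Hp^k=\kappa^k,\qquad \kappa^k=-Hg^k+\eta^k,\qquad \eta^k=-h^2B^TNv^k_{\mathcal N}. \tag{3.8}$$

The vectors $p^k$, $\eta^k$ and $\kappa^k$ lie in the range of $H$.

Let $\lambda$ run over the distinct nonzero eigenvalues of $B^TB$. There are unique vectors $\zeta_\lambda^k$ in the complexified eigenspaces such that

$$P^k(t)=\operatorname{Re}\sum_\lambda\zeta_\lambda^ke^{\mathrm i\theta_\lambda t}\quad\text{satisfies}\quad P^k(0)=p^k,\quad P^k(-1)=p^{k-1}.$$

Define the amplitudes $a_i^k=\sum_\lambda|\zeta^k_{\lambda,i}|$ and $a^k=\sum_ia_i^k$. Then

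$$|p_i^k|\le a_i^k,\qquad |f_i^{k-1}|\lesssim ha_i^k,\qquad a^k\asymp|p^k|+|f^{k-1}|/h.$$

Equation (3.8) gives

$$p^{k+1}=P^k(1)+\kappa^k,\qquad \zeta_\lambda^{k+1}=e^{\mathrm i\theta_\lambda}\zeta_\lambda^k+O(|\kappa^k|/h). \tag{3.9}$$

Fix $T_0$ so that Lemma 2 applies to the nonzero eigenvalues of $B_{\mathcal S}B_{\mathcal S}^T$ for every $\mathcal S\subseteq\mathcal B$. Put $T=\lceil T_0/h\rceil$. For a block $\mathcal I=\{k_0,\dots,k_0+T-1\}$, let $\langle\cdot\rangle$ denote the root mean square over $\mathcal I$, and set

$$\varepsilon=\Big(\frac1T\sum_{k\in\mathcal I}D^k\Big)^{1/2},\qquad \tau=\sum_{k=k_0-1}^{k_0+T-1}|w^k_{\mathcal N}|,\qquad \nu=\varepsilon+\tau,$$

$$X_i=\max_{k_0-1\le k<k_0+T}w_i^k,\qquad \alpha_i=\max_{k_0\le k\le k_0+T}a_i^k,\qquad \alpha=\sum_i\alpha_i.$$

Note that $\sum_{\mathcal I}|\eta^k|\lesssim\tau$. By (2.5), one step changes $\sqrt{w_i^k}$ by at most $(2D_i^k)^{1/4}$. Hölder's inequality and (2.5) therefore give

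$$\sqrt{X_i}-\sqrt{w_i^k}\le2T\sqrt\varepsilon\quad(k_0-1\le k<k_0+T),\qquad \langle v_i\rangle^2\lesssim X_i\varepsilon. \tag{3.10}$$

The next lemma bounds the oscillation by the friction, including at degenerate solutions.

**Lemma 6.** If $\delta$ is small enough, then

$$\langle g\rangle\lesssim T\nu,\qquad \sum_{k\in\mathcal I}|\kappa^k|\lesssim\nu,\qquad \alpha_i\lesssim\sqrt{X_i\nu}+T\nu.$$

*Proof.* Let $\mathcal C$ consist of those $i\in\mathcal B$ with $w_i^k<w_i^{k-1}/2$ for some $k\in\mathcal I$, and let $\mathcal S=\mathcal B\setminus\mathcal C$. By (2.2) and (2.5), $\langle g_{\mathcal S}\rangle\lesssim\varepsilon$.

For $i\in\mathcal C$, at such an index we have $w_i^{k-1}\le2|v_i^k|$. Hence $w_i^{k-1}\lesssim\sqrt{D_i^k}\le\sqrt T\varepsilon$. By (3.10), $X_i\lesssim T^2\varepsilon$ and so $\langle v_{\mathcal C}\rangle\lesssim T\varepsilon$.

Lemma 4 also gives $X_i\le(T+2)\delta h\lesssim\delta$ for $i\in\mathcal C$. By (3.6), there is $\hat w\in W^*$ with $|\hat w_{\mathcal C}|\lesssim\delta$. For small $\delta$, the vector $x=w^\circ_{\mathcal B}-\hat w_{\mathcal B}$ thus satisfies

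$$Bx=0,\qquad |x|\lesssim1,\qquad x_i\ge w_i^\circ/2\quad(i\in\mathcal C).$$

The multiplier update and the identity $\rho v_{\mathcal S}=B_{\mathcal S}^Ty+g_{\mathcal S}$ give

$$y^{k+1}-2y^k+y^{k-1}+\frac{h^2}\rho B_{\mathcal S}B_{\mathcal S}^Ty^k=-h^2\Big(\frac{B_{\mathcal S}g^k_{\mathcal S}}\rho+B_{\mathcal C}v^k_{\mathcal C}+(I-\Pi)Nv^k_{\mathcal N}\Big).$$

The norms of the right-hand sides have sum $O(\nu)$ over $\mathcal I$. The fundamental solution has norm at most $T$ on the block, because $|\sin j\theta/\sin\theta|\le j$. Therefore $y^k=\hat y^k+O(T\nu)$ on $\mathcal I$, where $\hat y$ solves the homogeneous recursion.

The sequence $\hat y$ is a sum of sinusoids and an affine sequence in $\ker B_{\mathcal S}^T$. The vector $B_{\mathcal C}x_{\mathcal C}=-B_{\mathcal S}x_{\mathcal S}$ is orthogonal to this kernel. So $\phi_k=(B_{\mathcal C}x_{\mathcal C})\cdot\hat y^k$ is a sum of sinusoids covered by Lemma 2. By (2.2),

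$$0\le x_{\mathcal C}\cdot g^k_{\mathcal C}=\rho\,x_{\mathcal C}\cdot v^k_{\mathcal C}-\phi_k+O(T\nu). \tag{3.11}$$

Thus the positive part of $\phi$ has mean $O(T\nu)$, and Lemma 2 gives $|\phi_k|\lesssim T\nu$. Returning to (3.11), we obtain $\langle g_{\mathcal C}\rangle\lesssim T\nu$. This proves the first estimate. The second follows from $h^2T^2\lesssim1$.

By (3.9), $\zeta^k_\lambda=e^{\mathrm i(k-k_0)\theta_\lambda}\zeta_\lambda^{k_0}+O(T\nu)$ for $k_0\le k\le k_0+T$. In particular,

$$P_i^{k_0}(k-k_0)=p_i^k+O(T\nu)\le\rho v_i^k+O(T\nu).$$

Lemma 2 and (3.10) now give the third estimate. □

We next construct the energy. Let $H^+$ be the pseudoinverse of $H$. Let $\Gamma$ act as $\theta_\lambda/\sin\theta_\lambda-1=O(h^2)$ on the eigenspace of $\lambda$, and as zero on $\ker B$. With $U$ from Lemma 3, put

$$S_i^k=\begin{cases}\dfrac{\mu\,U(P_i^k)}{\rho^3w_i^{k-1}},&a_i^k\le w_i^{k-1},\\[2mm] 0,&\text{otherwise},\end{cases}$$

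$$\mathcal E_k=\frac{f^{k-1}\cdot(I+\Gamma)H^+f^{k-1}+p^{k-1}\cdot\Gamma p^k}{2\rho}-\frac{f^{k-1}\cdot v^k}2+K^k+\sum_iS_i^k.$$

We have $|S_i^k|\lesssim h^2(a_i^k)^2$. Also $|v^k|^2\lesssim K^k\lesssim|p^k|^2\lesssim|v^k|^2+|g^k|^2$. Hence

$$|\mathcal E_k|\lesssim(a^k)^2,\qquad \mathcal E_k\ge c(a^k)^2-C|g^k|^2. \tag{3.12}$$

Put $R^k=\frac12\Gamma(f^k+f^{k-1})$, so that $|R_i^k|\lesssim h^3(a_i^k+a_i^{k+1})$. Expanding the difference of energies with $f^k-f^{k-1}=-\rho Hv^k+\eta^k$ and $\rho v^k=p^k+g^k$ gives

$$\mathcal E_{k+1}-\mathcal E_k=-\sum_iY_i^k+\frac{(f^k+f^{k-1})\cdot(I+\Gamma)H^+\eta^k}{2\rho}, \tag{3.13}$$

where

$$Y_i^k=J_i^k+g_i^kR_i^k/\rho+S_i^k-S_i^{k+1}.$$

The corrections $\Gamma$ and $S$ are chosen to cancel the third-order terms of $J$.

**Lemma 7.** Let $\bar a=a_i^k+a_i^{k+1}$, and suppose that $\bar a\le\min\{w_i^{k-1},w_i^k\}$. Then

$$Y_i^k=(J')_i^k+O\Big(\frac{h\bar a^4}{(w_i^k)^2}+\frac{h\bar a^2|\kappa^k|}{w_i^k}\Big).$$

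*Proof.* Since $|v_i^k|\le\bar a$, we have $w_i^{k-1}\asymp w_i^k$. By (2.4) and (2.6),

$$J_i^k+\frac{g_i^kR_i^k}\rho=(J')_i^k+\frac\mu{\rho^3w_i^k}\Big(\frac{(f_i^k)^3}6+(p_i^k)^2R_i^k\Big)+O\Big(\frac{h\bar a^4}{(w_i^k)^2}\Big).$$

By (3.9) and the definition of $\Gamma$,

$$f^k=P^k(1)-P^k(0)+\kappa^k,\qquad R^k=(P^k)'(0)-\tfrac12\big(P^k(1)-P^k(-1)\big)+\tfrac12\Gamma\kappa^k.$$

Consequently, by Lemma 3 and (3.9),

$$\frac{(f_i^k)^3}6+(p_i^k)^2R_i^k=\Xi(P_i^k)+O(h^2\bar a^2|\kappa^k|)=U(P_i^{k+1})-U(P_i^k)+O(h\bar a^2|\kappa^k|).$$

Finally, $U(P_i^k)(1/w_i^{k-1}-1/w_i^k)=O(h^2\bar a^4/(w_i^k)^2)$. Substitution proves the assertion. □

**Lemma 8.** If $h$ is small enough, every sufficiently late block satisfies

$$\mathcal E_{k_0+T}-\mathcal E_{k_0}\le-cT\varepsilon^2+CT\tau(\tau+\alpha). \tag{3.14}$$

*Proof.* We claim that, for each $\gamma>0$ and each $i\in\mathcal B$,

$$\sum_{k\in\mathcal I}Y_i^k\ge c\sum_{k\in\mathcal I}D_i^k-(C\gamma T+C_\gamma)\nu^2. \tag{3.15}$$

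Suppose first that $X_i>16T^2\nu$. By (3.10), $w_i^k\in[X_i/4,X_i]$ for $k_0-1\le k<k_0+T$. Lemma 6 gives $\alpha_i^2\lesssim X_i\nu$, and hence $\alpha_i\lesssim X_i/T$. Thus Lemma 7 applies throughout the block. Its error terms have sum

$$O\Big(Th\nu^2+h\nu\sum_{\mathcal I}|\kappa^k|\Big)=O(\nu^2).$$

Now (3.15) follows from (2.6).

Suppose next that $X_i\le16T^2\nu$. Then $\alpha_i\lesssim T\nu$. Hence $|f_i^{k-1}|\lesssim\nu$ and $|S_i^k|\lesssim\nu^2$ for $k_0\le k\le k_0+T$. By (3.8), $|f_i^k-f_i^{k-1}|\lesssim h^2\alpha_i+|\kappa^k|$. Lemma 6 therefore gives

$$\sum_{\mathcal I}(f_i^k-f_i^{k-1})^2\lesssim\nu^2,\qquad \sum_{\mathcal I}|g_i^kR_i^k|\lesssim T\cdot T\nu\cdot h^3T\nu\lesssim\nu^2.$$

Summing (2.7) proves (3.15) in this case too.

The last term of (3.13) has sum $O(T\alpha\tau)$ over the block. Add (3.15) over $i$ and use $\nu^2\le2\varepsilon^2+2\tau^2$. Choosing first $\gamma$ and then $h$ small gives (3.14). □

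### 3.3. Global convergence

**Theorem 3.1.** Let the feasible set of (1.1) be nonempty and bounded, and let $r,\mu>0$. There is $\beta_0=\beta_0(A,b,q,r,\mu)>0$ with the following property. For every $\beta\in(0,\beta_0]$, $w^0>0$ and $z^0\in\mathbb R^m$, the multipliers of Algorithm 1 converge to a dual solution $z^\infty$, and

$$\operatorname{dist}(w^k,W^*)+|z^k-z^\infty|=O(k^{-1/2}).$$

The implied constant may depend on the data, the parameters and the starting point.

*Proof.* Fix $T_0$, then $\delta$, then $h$, so that the preceding lemmas apply. These choices do not depend on the trajectory. From now on, constants may depend on $h$ and on the trajectory.

*Convergence.* Divide a tail of the trajectory into consecutive blocks starting at indices $k_j$. Let $\varepsilon_j,\tau_j,\nu_j,\alpha_{(j)}$ be the values of $\varepsilon,\tau,\nu,\alpha$ on block $j$. By Lemma 4, (3.6) and (3.12), the sequences $w^k$, $a^k$ and $\mathcal E_k$ are bounded. Lemma 5 gives $\sum\tau_j<\infty$, so (3.14) gives $\sum\varepsilon_j^2<\infty$. By Lemma 6,

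$$\alpha_{(j)}^2\lesssim\nu_j\to0. \tag{3.16}$$

Thus $y^k\to0$, $\mathcal E_k\to0$ and $z^k\to z^\infty=z^\circ+u^\infty$, where $u^\infty=\lim u^k$.

Put $s^\infty=q-A^Tz^\infty$. Then $s^\infty_{\mathcal B}=0$. Also $s^\infty_{\mathcal N}\ge0$, because $p^k_{\mathcal N}\le\rho v^k_{\mathcal N}\to0$. Hence $z^\infty$ is a dual solution.

*The tail of $w_{\mathcal N}$.* Let $\xi_j=\sum_{l\ge j}\tau_l$. We claim that, for large $j$,

$$\xi_j^2\lesssim\nu_j. \tag{3.17}$$

Put $k=k_j$ and $x=\sum_{l\ge k}w^l_{\mathcal N}\ge0$. If $s_i^\infty>0$, then (2.2) and $v_i^l\to0$ force $w_i^l/w_i^{l-1}\to0$. Therefore $s^\infty_{\mathcal N}\cdot x\lesssim\tau_j$. By (3.7),

$$-s^\infty_{\mathcal N}+N^Ty^k+h^2N^T\Pi Nx=p^k_{\mathcal N}\le\rho w^k_{\mathcal N}.$$

Taking the inner product with $x$ gives

$$|\Pi Nx|^2\lesssim\tau_j+(\alpha_{(j)}+\tau_j)|x|.$$

On the other hand, $s^\circ_{\mathcal N}\cdot x=s^\infty_{\mathcal N}\cdot x+u^\infty\cdot\Pi Nx$, so $|x|\lesssim\tau_j+|\Pi Nx|$. Together these give $|x|^2\lesssim\tau_j+\alpha_{(j)}^2$. Since $\xi_j\lesssim|x|+\tau_j$, claim (3.17) follows from (3.16).

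*The rate.* Put $\bar\alpha_j=\sup_{l\ge j}\alpha_{(l)}$ and $Z_j=\xi_j^2+\sum_{l\ge j}\varepsilon_l^2$. Summing (3.14) gives, for $l\ge j$,

$$\mathcal E_{k_l}+c\sum_{j\le j'<l}\varepsilon_{j'}^2\le C\big(\alpha_{(j)}^2+\xi_j^2+\xi_j\bar\alpha_j\big). \tag{3.18}$$

Letting $l\to\infty$ bounds $Z_j$ by a multiple of the right-hand side. By (3.9), (3.12) and Lemma 6, we have $c\alpha_{(l)}^2\le\mathcal E_{k_l}+C\nu_l^2$. So $\bar\alpha_j^2$ obeys the same bound. Absorbing $\xi_j\bar\alpha_j$ and using (3.16) and (3.17), we obtain

$$\bar\alpha_j^2+Z_j\lesssim\nu_j. \tag{3.19}$$

It follows that $Z_j-Z_{j+1}\ge\varepsilon_j^2+\tau_j^2\ge\nu_j^2/2\gtrsim Z_j^2$. Hence $Z_j=O(1/j)$, and in particular $\sum_{l\ge j/2}\nu_l^2=O(1/j)$. Some $l\in[j/2,j]$ therefore has $\nu_l=O(1/j)$. By (3.19), $\bar\alpha_j^2\le\bar\alpha_l^2=O(1/j)$.

Thus $\bar\alpha_j+\xi_j=O(j^{-1/2})$, which gives

$$|y^k|+|u^k-u^\infty|+|w^k_{\mathcal N}|=O(k^{-1/2}).$$

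Since $F^k=(z^k-z^{k+1})/\beta$, the theorem follows from (2.8). □

## 4. Sharpness

### 4.1. The exact rate

**Theorem 4.1.** In the setting of Theorem 3.1, suppose that (1.1) and its dual have unique solutions. For each $\beta\in(0,\beta_0]$ and Lebesgue-almost every starting point,

$$|w^k-w^\circ|+|z^k-z^\circ|=\Theta(k^{-1/2}).$$

*Proof.* Uniqueness and strict complementarity imply that $B$ is square and nonsingular. By Theorem 3.1, $w^k_{\mathcal B}\to w^\circ_{\mathcal B}>0$, and $w_i^k/w_i^{k-1}\to0$ for $i\in\mathcal N$. For large $k$ we have $|g^k|\lesssim(a^k)^2$, so (3.12) gives $\sigma_k:=\sqrt{\mathcal E_k}\asymp a^k$. Lemma 7, (2.6) and (3.13) give

$$|\mathcal E_{k+1}-\mathcal E_k|\lesssim(\sigma_k+\sigma_{k+1})^4+(\sigma_k+\sigma_{k+1})|\eta^k|.$$

Let $t_k$ be a sufficiently large constant multiple of $|w^{k-1}_{\mathcal N}|$. Then, for large $k$,

$$\sigma_{k+1}\ge\sigma_k-C\sigma_k^3-t_k/2,\qquad t_{k+1}\le t_k/2.$$

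Suppose that $\sigma_k>2t_k$ at some sufficiently large index. Then $\sigma_k'=\sigma_k-t_k$ satisfies

$$\sigma'_{k+1}\ge\sigma'_k-8C(\sigma'_k)^3\ge\sigma'_k/2>t_{k+1},$$

and by induction this holds at all later indices. So $(\sigma_k')^{-2}$ grows at most linearly, and $a^k\gtrsim k^{-1/2}$. Since $a^k\lesssim|w^k-w^\circ|+|z^k-z^\circ|+t_k$, the lower bound follows.

Otherwise $\sigma_k\le2t_k$ for all large $k$, and the trajectory converges faster than every geometric sequence. It remains to show that such trajectories start in a null set.

Write $x=(w_{\mathcal B},z)$. By (2.1), the iteration map extends analytically to a neighborhood of the solution. Its derivative at the solution has zero $\mathcal N$-rows, and its $(x,x)$-block has determinant one. Given $\gamma>0$, the differences between two points of a sufficiently small neighborhood and between their images therefore satisfy

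$$|\Delta w^+_{\mathcal N}|\le\gamma(|\Delta x|+|\Delta w_{\mathcal N}|),\qquad |\Delta x^+|\ge c|\Delta x|-C|\Delta w_{\mathcal N}|.$$

For small $\gamma$, the cone $|\Delta w_{\mathcal N}|\le\frac c{2C}|\Delta x|$ is invariant. Two trajectories that stay in this neighborhood and start with the same $w_{\mathcal N}$ then satisfy $|\Delta x^k|\ge(c/2)^k|\Delta x^0|$.

Hence, for each $w_{\mathcal N}$, at most one $x$ starts a trajectory that stays in the neighborhood and converges faster than geometrically. By Fubini's theorem, these points form a null set. The iteration map is analytic, and by Remark 3.1 its Jacobian determinant is not identically zero. So all iterated preimages of this set are null as well. □

### 4.2. The step size must depend on the problem

**Theorem 4.2.** Let $r,\mu,\beta,\vartheta>0$. There is a problem (1.1) with five equality constraints, a nonempty bounded feasible set and $\beta\|A\|^2\le\vartheta r$, on which Algorithm 1 has a periodic trajectory with $|Aw^k-b|$ equal to a positive constant.

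*Proof.* Take $r=1$. Choose an integer $T\ge7$ so that $\theta=2\pi/T$ satisfies $4\rho\sin^2\theta<\vartheta$. For a $T$-periodic sequence $x$ and $j=1,2$, put $\hat x_j=\frac2T\sum_kx_ke^{-\mathrm ij\theta k}$.

Call a positive $T$-periodic scalar trajectory *admissible* if $p_k=p(k)$, where

$$p(s)=\text{const}+\operatorname{Re}\big(\hat p_1e^{\mathrm i\theta s}+\hat p_2e^{2\mathrm i\theta s}\big).$$

To it we attach the vector $I\in\mathbb R^2$ with $I_j=\operatorname{Im}(\overline{\hat p_j}\,\hat v_j)$. Fourier expansion and summation by parts give

$$\frac{T\theta}2(I_1+2I_2)=\sum_kv_kp'(k)=\sum_kw_k\big(p'(k)-p'(k+1)\big). \tag{4.1}$$

We construct four admissible trajectories whose vectors $I$ sum to zero, and then couple them by linear constraints.

*Two trajectories near the boundary.* Let $Q$ be a real trigonometric polynomial of degree at most two in $\theta s$, with $Q(0)=0$ and $Q(k)>0$ for $1\le k<T$. Take $p=t-Q$ with small $t>0$.

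If $w_{-1}\in[0,t]$, then (2.1) gives $0<w_0\le2t$ and $0<w_k=O(t^2)$ for $1\le k<T$. So the continuous map $w_{-1}\mapsto w_{T-1}$ has a positive fixed point. For the resulting periodic trajectory, $w_0=t+O(t^2)$, and (4.1) equals

$$t\big(Q'(1)-Q'(0)\big)+O(t^2).$$

The choice $Q(s)=1-\cos\theta s$ thus gives $I_1+2I_2>0$. For the opposite sign, take

$$Q(s)=\prod_{s_0\in\{-1/2,\ 0,\ 3/2,\ 7/4\}}\sin\frac{\theta(s-s_0)}2 .$$

This has the required signs at the integers, and $Q'(0)>0$. Moreover,

$$\frac{Q'(1)}{Q(1)}=\frac\theta2\Big(\cot\frac{3\theta}4+\cot\frac\theta2-\cot\frac\theta4-\cot\frac{3\theta}8\Big)<0.$$

Hence $I_1+2I_2<0$ for small $t$. Fix one trajectory of each kind.

*Two trajectories far from the boundary.* Let $w_0=X$ be large, and let

$$p_k=\bar p+\phi_k,\qquad \phi_k=\operatorname{Re}\big(e^{\mathrm i\theta k}\pm\mathrm ie^{2\mathrm i\theta k}\big).$$

By the intermediate value theorem, some $\bar p\in[-2,2]$ gives $w_T=w_0$. Here $w_k=X+O(1)$ and $g_k=O(1/X)$. Summing (2.2) over a period gives $\bar p=O(1/X)$. Therefore

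$$v_k=\frac{p_k}\rho+\frac{\mu\phi_k^2}{\rho^3X}+O(X^{-2}).$$

The first two Fourier coefficients of $\phi^2$ are $\pm\mathrm i$ and $1/2$. It follows that

$$XI\to\pm\mu\rho^{-3}\big(1,-\tfrac12\big)\qquad(X\to\infty).$$

*Balancing.* These two limits point in opposite directions along the line $I_1+2I_2=0$. The vectors of the first two trajectories lie on opposite sides of that line. So the four vectors span $\mathbb R^2$ and have a vanishing combination with positive coefficients. This persists for large finite $X$, with convergent coefficients.

Multiplying a trajectory $(w,p)$ by $\sqrt\lambda$ preserves admissibility and multiplies $I$ by $\lambda$. We thus obtain four trajectories $(w^{(a)},p^{(a)})$, $a=1,\dots,4$, for which

$$M_j=\sum_a\overline{\hat p_j^{(a)}}\,\hat v_j^{(a)}\qquad(j=1,2)$$

are real. The last two trajectories have weights $\lambda$ of order $X$, while the first two have bounded weights. Hence $M_j>0$ for large $X$, and $\sum_a|\hat p_j^{(a)}|^2/M_j\to\rho$.

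*The linear program.* Index $4T$ variables by the pairs $(a,l)$ with $0\le l<T$, and identify $\mathbb R^4$ with $\mathbb C^2$. Define $\gamma_j>0$ by

$$\gamma_j^2=\frac{\beta TM_j}{8\sin^2(j\theta/2)}.$$

Let column $(a,l)$ of $A$ have the complex entries $\overline{\hat p_j^{(a)}}\,e^{-\mathrm ij\theta l}/\gamma_j$, $j=1,2$. Let $-q_{(a,l)}$ be the mean of $p^{(a)}$, and let $b=0$. Set

$$w^k_{(a,l)}=w^{(a)}_{k+l},\qquad z_j^k=\gamma_je^{\mathrm ij\theta k}.$$

Then $(A^Tz^k-q)_{(a,l)}=p^{(a)}_{k+l}$, so the primal update holds. Since $\hat v_j=(1-e^{-\mathrm ij\theta})\hat w_j$,

$$\beta(Aw^k)_j=\frac{\beta TM_je^{\mathrm ij\theta k}}{2\gamma_j(1-e^{-\mathrm ij\theta})}=(1-e^{\mathrm ij\theta})z_j^k=z_j^k-z_j^{k+1}.$$

So the dual update holds too, and the residual has constant nonzero norm.

The four real rows of $A$ are orthogonal. For each of the two rows belonging to $j$, the squared norm multiplied by $\beta$ is

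$$4\sin^2(j\theta/2)\sum_a|\hat p_j^{(a)}|^2/M_j.$$

Thus $\beta\|A\|^2<\vartheta$ for large $X$.

Finally, the sum of all coordinates of $w^k$ does not depend on $k$. Add this equality as a fifth constraint, with multiplier zero and with a coefficient small enough to preserve the norm bound. The feasible set is then bounded, and it contains the average of $w^k$ over a period. □

## 5. Conclusion

The logarithmic part of the LQP term dissipates energy that the Euclidean iteration conserves in the interior. As a result, dual ascent with LQP regularization solves every linear program with a nonempty bounded feasible set, without averaging or extrapolation, once its constant step size is below a problem-dependent threshold. The rate $k^{-1/2}$ is exact for almost every starting point when the optimal pair is unique, so extrapolated methods remain asymptotically faster.

Our threshold is not explicit, and Theorem 4.2 shows that it cannot depend on $\|A\|$, $r$ and $\mu$ alone. We have not treated unbounded feasible sets or the self-adaptive rule of [14]. We also leave open whether $w^k$ converges to a single point when $W^*$ has positive dimension.

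## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-linear Programming*. Stanford University Press, 1958.

[2] A. Auslender, M. Teboulle, and S. Ben-Tiba. A logarithmic-quadratic proximal method for variational inequalities. *Computational Optimization and Applications*, 12:31–40, 1999.

[3] J. P. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. In *Conference on Learning Theory*, 2020.

[4] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

[5] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

[6] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, second edition, 2006.

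[7] B. S. He, S. J. Xu, and X. M. Yuan. On convergence of the Arrow–Hurwicz method for saddle point problems. *Journal of Mathematical Imaging and Vision*, 64:662–671, 2022.

[8] B. S. He, Y. F. You, and X. M. Yuan. On the convergence of primal-dual hybrid gradient algorithm. *SIAM Journal on Imaging Sciences*, 7(4):2526–2537, 2014.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[10] J. Katona, X. Wang, and A. Wibisono. A symplectic analysis of alternating mirror descent. arXiv:2405.03472, 2024.

[11] H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664, 2023.

[12] T. Nan, G. Iyengar, C. Kroer, and S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.

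[13] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.

[14] Y. Shen, M. Xu, C. Liu, and Z. Peng. Two modified self-adaptive dual ascent methods with logarithmic-quadratic proximal regularization for linearly constrained quadratic convex optimization. *Fixed Point Methods and Optimization*, 2(1):38–55, 2025.

[15] A. Wibisono, M. Tao, and G. Piliouras. Alternating mirror descent for constrained min-max games. arXiv:2206.04160, 2022.
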